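\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\post}{\mathsf{post}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CLpp}{\textsf{Chow-Liu++}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\mis}{mis}

\title{Learning Every Posterior of a Tree Ising Model\\ from Polylogarithmically Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to learn a tree Ising model on $n$ variables so that its posteriors $P(X_i|X_S)$ are accurate. Known guarantees proceed by learning the joint law of $(X_i,X_S)$, which takes $\Omega(|S|)$ samples. We show that this cost can be avoided. If there is no external field and all edge correlations have magnitude at least $\alpha$, then $\alpha^{-2}\,\mathrm{poly}(\eps^{-1}\log n)$ samples suffice to efficiently learn one tree model whose posteriors are $\eps$-accurate for every $i$ and every $S$, of any size. Edges may be arbitrarily strong, so the learned tree may be wrong. When edge correlations are also bounded away from $\pm1$, the minimax error from $m\ge C\log^6n$ samples has order $(\log n)/\sqrt m$. In contrast, with an external field even a single posterior on a known tree of bounded degree can require $n^{\Omega(1)}$ samples. The main ingredient is a proof that zero-field belief propagation is stable under errors in both parameters and topology, at every signal-to-noise ratio.
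\end{abstract}

\section{Introduction}

A graphical model is usually learned in order to answer queries: some variables $X_S$ are revealed, and one asks for the posterior of another variable $X_i$. The queries are not known at training time. It is therefore natural to compare a learned model $Q$ with the truth $P$ through the loss
\[
\post_k(P,Q)=\max_{i,\ |S|\le k}\ \E_{P}\big|P(X_i=1|X_S)-Q(X_i=1|X_S)\big| .
\]

Bresler and Karzand \cite{BK} bounded this loss by \emph{local total variation}, the largest total variation distance between marginals on $k+1$ variables. Boix-Adser\`a, Bresler and Koehler \cite{BBK} then gave an algorithm, \CLpp, that learns zero-field tree Ising models in local total variation from $O(k^24^k\eps^{-2}\log n)$ samples. This is optimal for constant $k$, and they left the dependence on $k$ open.

Large evidence sets are common. The standard example is the inference of an ancestral state from many descendants, each of which is nearly useless alone. Local total variation is too demanding for such queries. Even on a known path with correlations in $[1/4,3/4]$, the marginal on $k+1$ consecutive vertices encodes a product distribution on $k$ bits, and learning it takes $\Omega(k)$ samples. For unrestricted $S$, the best previous bound we know is $O(\eps^{-2}n\log n)$, obtained by learning the entire distribution \cite{DP,BGPV}. Can one predict from a large amount of evidence without learning the law of that evidence?

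\subsection{Our Contribution}

For zero-field trees the answer is yes.

\begin{theorem}[Informal statement of Theorem~\ref{t:main}]
Suppose all edge correlations of $P$ have magnitude at least $\alpha$. From $\alpha^{-2}\,\mathrm{poly}(\eps^{-1}\log 2k)\log n$ samples, a rounded version of \CLpp{} returns a tree model $Q$ with $\post_k(P,Q)\le\eps$.
\end{theorem}

Taking $k=n$ covers all queries at once. The factor $\alpha^{-2}$ is necessary. The exponents in the polynomial are large and we do not expect them to be tight, but for bounded edge strengths we determine the exact rate.

\begin{theorem}[Informal statement of Theorem~\ref{t:sharp}]
If edge correlations are bounded away from $0$ and $\pm1$ and $\eps\le c/\log^2n$, then learning all posteriors takes $\Theta(\eps^{-2}\log^2n)$ samples.
\end{theorem}

The zero-field assumption was made in \cite{BK,BBK} for tractability. For large evidence sets it decides the answer.

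\begin{theorem}[Informal statement of Theorem~\ref{t:lower}]
With an external field, learning all posteriors takes $\Omega(n/\log n)$ samples, and learning one posterior named in advance can take $n^{\Omega(1)}$ samples.
\end{theorem}

\subsection{Techniques and Main Ideas}

\paragraph{Challenge 1: Amplification of errors.} A posterior is computed by belief propagation (BP), a nonlinear recursion in which $\Theta(\log n)$ levels can matter. If errors grew by a constant factor per level, polynomially many samples would be needed. With an external field this really happens. Channel comparison, the usual tool in the zero-field case, does not by itself exclude it, because messages computed from a wrong model are not likelihood ratios.

\paragraph{Main Idea 1: Track calibration.} The law of a true message has a symmetry, which we call calibration. The failure of this symmetry evolves by a linear recursion with positive kernels. A two-point inequality (Lemma~\ref{l:dom}) bounds that recursion by an explicit positive operator. We compare this operator with its analogue for linear estimation, and show that the total influence of any cutset is bounded (Lemma~\ref{l:cut}). Errors therefore add across levels instead of multiplying.

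\paragraph{Challenge 2: The tree is wrong.} With strong edges the topology cannot be recovered. Messages that BP treats as independent are then dependent under the data.

\paragraph{Main Idea 2: Round the tree and delay the noise.} We round the learned tree into thin layers, and reveal the noise of the true model a constant number of layers behind BP. This restores exact independence. A monotone coupling charges the remaining error to the light branches of a heavy path decomposition, and a path meets only $O(\log k)$ of those.

\subsection{Related work}

\paragraph{Learning trees.} The Chow-Liu algorithm \cite{CL} is analyzed in total variation in \cite{DP,BGPV} and in local total variation in \cite{BK}. Choo et al.\ \cite{CDDK} bound the total variation between the leaf laws of two trees by a polynomial in the number of leaves times the error in pairwise correlations. Such bounds can improve the factor $k^24^k$, but they cannot pass the $\Omega(k)$ barrier.

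\paragraph{Stability of BP.} Mossel, Neeman and Sly \cite{MNS}, Abbe et al.\ \cite{ACGP}, and Yu and Polyanskiy \cite{YP} show that BP forgets noise at the leaves when the tree and its edge parameters are known. Hopkins and Li \cite{HL} allow semirandom corruption of the leaves at high signal-to-noise ratio. The closest work is that of Clancy, Lyu, Roch and Sly \cite{CLRS}. They show that BP with inexact parameters recovers the root well on a known binary tree whose edges are all very strong. We compare with the exact posterior, at any signal strength, and allow a wrong tree. We borrow the stringy tree lemma and the comparison with linear estimators from Evans et al.\ \cite{EKPS}, and the use of the Bhattacharyya coefficient as a potential from \cite{ACGP}.

\paragraph{Asymmetric channels.} Jackson, Malladi and McAdams \cite{JMM} show that uncertainty about asymmetric mutation rates can prevent learning from distant sources. Theorem~\ref{t:lower}(ii) is in this spirit. Theorem~\ref{t:lower}(iii) exploits the unstable fixed point of BP known from unbalanced block models \cite{CLM}.

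\subsection{Outline}

Section~\ref{s:prelim} gives background and Section~\ref{s:results} states the results. Section~\ref{s:alg} presents the algorithm and reduces its analysis to a stability theorem, which is proved in Sections~\ref{s:cut}--\ref{s:tree}. Section~\ref{s:sharp} proves the sharp upper bound. The lower bounds are in the appendix.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $A\lesssim B$ means $A\le CB$. We put $L=\log_2(2k)$ and $\ip p\psi=\int\psi\,dp$. Convolution is written $*$.

\subsection{Tree-structured Ising models}

In a zero-field tree model on spins $X_v\in\{\pm1\}$, the root is uniform, and the products $X_uX_v$ over edges $e=(u,v)$ are independent of it and of each other, with means $\theta_e$. Models have zero field unless we say otherwise. Correlations $\mu_{uv}$ multiply along paths, so $d_P(u,v)=-\log|\mu_{uv}|$ is a tree metric. Negating suitable variables makes any model ferromagnetic, meaning $\theta_e\ge0$. Let $\cT(\alpha,\beta)$ be the class of models on $n$ vertices with $\alpha\le|\theta_e|\le1-\beta$. We use two known results.

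\begin{theorem}[{\cite[Theorem 3.1]{BBK}}]\label{t:bbk}
Given $\eta<10^{-5}$ and estimates within $\eta$ of all correlations of a tree model, \CLpp{} returns in $O(n^2)$ time a tree model on the same vertices whose correlations are within $C\eta$ of the true ones.
\end{theorem}

\begin{lemma}[Stringy tree lemma {\cite{EKPS}; see \cite[Theorem 8]{YP}}]\label{l:stringy}
Let $W_1,\dots,W_d$ be symmetric channels with binary input. Passing a bit through one binary symmetric channel and giving the result to every $W_j$ is a degradation of using an independent copy of that channel for each $W_j$.
\end{lemma}

\subsection{Messages and circuits}

For $0<\theta<1$ define
\[
f(y)=f_\theta(y)=\tanh^{-1}(\theta\tanh y),\qquad r(y)=\frac{\cosh f(y)}{\cosh y}=\big(1+(1-\theta^2)\sinh^2y\big)^{-1/2}.
\]
Then $f'=\theta r^2$. Fix a model with $0<\theta_e<1$, a nonempty set $S$ of at most $k$ vertices, and a root $\rho\notin S$. Keep only the paths from $\rho$ to the first vertices of $S$ that they meet. The posterior mean of $X_\rho$ is $\tanh Y_\rho$, where $Y_v=X_v\cdot\infty$ at a leaf, and $Y_b=\sum_cf_{\theta_{bc}}(Y_c)$ over the children $c$ of any other vertex $b$. Every message is an odd, nondecreasing function of the evidence.

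We view this computation as a \emph{circuit}. Its gates are leaves, \emph{edge gates} that apply some $f_\theta$, and \emph{sum gates} that add two finite messages. Children are added one at a time, in decreasing order of their number of leaves. The running sum is the \emph{heavy} input and the new child is the \emph{light} input. Thus a light input has at most half of the leaves of its sum gate. We write $u\le v$ if $u$ equals $v$ or lies below it.

Let $Kp=K_\theta p$ be the law of $\xi f(Y)$, where $Y\sim p$ and $\xi$ is an independent sign with mean $\theta$. Given that the spin it estimates is $+1$, the message at gate $v$ has a law $q_v$. It is $\delta_\infty$ at a leaf, $Kq_u$ at an edge gate with input $u$, and $q_{v_1}*q_{v_2}$ at a sum gate with inputs $v_1,v_2$.

A finitely supported law $q$ on $\mathbb R$ is \emph{calibrated} if $g=e^{-y}q$ is an even measure. Every non-leaf $q_v$ is calibrated, because the message is half of a log-likelihood ratio. For calibrated $q$ put
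\[
s(q)=\ip q{\tanh^2}=\ip q\tanh,\qquad R(q)=\frac{s(q)}{1-s(q)} .
\]
Then $\ip g\cosh=1$ and $\ip g\sech=1-s(q)$, so $g$ has mass at most $\sqrt{1-s(q)}$. We write $s_v,R_v$ for the values at $q_v$, with $s_v=1$ at a leaf. Note that $s(Kq)=\theta^2s(q)$.

The following operator and functions are used throughout:
\[
Tw=\theta^2\,r\cdot(w\circ f),\qquad w_\tau(y)=\frac{\cosh y}{\tau+\cosh^2y}\quad(\tau\ge0).
\]

\begin{lemma}\label{l:gauss}
(i) With $x=1-\theta^2$ and $\phi(\tau)=\theta^2\tau/(1+x\tau)$, we have $Tw_\tau=\frac{\theta^2}{1+x\tau}w_{\phi(\tau)}$ and $R(Kq)=\phi(R(q))$.

(ii) If $g\ge0$ is even, $\ip g\cosh\le1$ and $\ip g\sech\le1/(1+R)$, then $w_\tau*g\le w_{\tau+R}$.
\end{lemma}
\begin{proof}
Part (i) is a substitution. For (ii), put $N=\tau+\sinh^2y+\cosh^2z$. Then
\begin{equation}\label{e:two}
\frac{w_\tau(y+z)+w_\tau(y-z)}2=\frac{N\cosh y\cosh z}{N^2+4\tau\sinh^2y\sinh^2z}\le\frac{\cosh y\cosh z}{N}.
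\end{equation}
As a function of $\sech^2z$, the quantity $1/N$ is concave, increasing, and zero at zero. Apply Jensen's inequality to the subprobability measure $\cosh z\,g(dz)$.
\end{proof}

At a sum gate, $1-s_v=(w_0*g_{v_1}*g_{v_2})(0)$, where $g_u=e^{-y}q_u$. By \eqref{e:two} this equals $\E(1+\sinh^2Y_{v_1}+\sinh^2Y_{v_2})^{-1}$, which is at least $(1-s_{v_1})(1-s_{v_2})$. Together with (ii), this gives the standard information combining bounds
\begin{equation}\label{e:comb}
1+R_{v_1}+R_{v_2}\le1+R_v\le(1+R_{v_1})(1+R_{v_2}).
\end{equation}
In particular, if the terms of a sum have $s$-values adding to $\sigma$, then the sum has $\sigma/(1+\sigma)\le s\le\sigma$.

\section{Results}\label{s:results}

\begin{theorem}[Learning all posteriors]\label{t:main}
Let $P\in\cT(\alpha,0)$ with $\alpha>0$, let $1\le k\le n$, and let $0<\eps<1$. Given $\alpha,k,\eps$ and estimates of all correlations to within $\eta=c\,\alpha\,\eps^{9/2}L^{-15/2}$, the algorithm of Section~\ref{s:alg} returns in $O(n^2)$ time a tree model $Q$ on the same vertices with $\post_k(P,Q)\le\eps$.
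\end{theorem}

By Hoeffding's inequality, $C\alpha^{-2}\eps^{-9}L^{15}\log(n/\delta)$ samples give such estimates with probability $1-\delta$, even if an $\eta/4$ fraction of them is corrupted arbitrarily. The proof rests on the next theorem, which makes no assumption on the degrees, depth or edge strengths of $P$.

\begin{theorem}[Stability of BP]\label{t:stab}
Let $P,Q$ be ferromagnetic models on possibly different trees, each containing a vertex $\rho$ and a set $S$ with $|S|\le k$. Let $0<\Delta\le1/3$. Suppose that every edge length of $Q$ is a positive integer multiple of $\Delta$, and that $|d_P-d_Q|\le5\Delta$ on pairs from $S\cup\{\rho\}$. Then
\[
\E_P\big(\E_P[X_\rho|X_S]-\E_Q[X_\rho|X_S]\big)^2\lesssim\sqrt\Delta\,\log^C(1/\Delta)\,L^3 .
\]
\end{theorem}

In the lower bounds below, the learner knows the tree and may output an arbitrary table of predictions.

\begin{theorem}[Sharp rate]\label{t:sharp}
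(i) For $\alpha,\beta>0$ there is $C'=C'(\alpha,\beta)$ such that the following holds. If $P\in\cT(\alpha,\beta)$ and $m\ge C'\log^6n$, then with probability at least $1-1/n$ the Chow-Liu model $Q$ built from $m$ samples satisfies $\post_n(P,Q)\le C'(\log n)/\sqrt m$.

(ii) For large $n$ and $m\ge\log^2n$, every learner has expected loss $\post_n\ge c(\log n)/\sqrt m$ on some $P\in\cT(1/4,1/4)$.
\end{theorem}

\begin{theorem}[Both assumptions are needed]\label{t:lower}
For large $n$, in each case below every learner with $m$ samples has expected error at least $c$ on some model.
\begin{enumerate}
\item[(i)] One query named in advance, models in $\cT(\alpha,0)$, and $8m\le\alpha^{-2}\le n-1$.
\item[(ii)] The loss $\post_n$, models with external field and edge correlations in $[1/4,3/4]$, and $m\le cn/\log n$.
\item[(iii)] One query named in advance, models with external field on a tree of degree at most $C$ whose edge correlations and transition probabilities lie in $[c,1-c]$, and $m\le n^c$.
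\end{enumerate}
\end{theorem}

\section{Algorithm}\label{s:alg}

Let $\Delta=c_0(\eps^2/L^3)^{2.1}$ for a small constant $c_0$.
\begin{enumerate}
\item Run \CLpp{} to obtain a model $Q_0$. Negate variables to make it ferromagnetic.
\item Fix a vertex $o$ and give each $v$ the level $\lfloor d_{Q_0}(o,v)/\Delta\rfloor$. A \emph{cluster} is a maximal connected set of vertices of equal level. Its \emph{head} is its top vertex.
\item Join every non-head vertex to its head by an edge of length $\Delta$. Join each head to the head of the parent cluster by an edge of length $\Delta$ times the difference of their levels.
\item Give an edge of length $\ell$ the correlation $e^{-\ell}$, undo the negations, and return the resulting model $Q$.
\end{enumerate}
Rounding the depths changes a distance by at most $2\Delta$, and the edges to the heads add at most $2\Delta$. Hence $|d_Q-d_{Q_0}|\le4\Delta$. The next claim lets us ignore distant evidence in the analysis.

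\begin{claim}\label{c:far}
If $0<\theta_e<1$ on all edges, then discarding a set $F$ of observations changes the posterior mean of $X_\rho$ by at most $2\sum_{v\in F}\mu_{\rho v}$.
\end{claim}
\begin{proof}
Discarding averages over the values of $X_F$, so it suffices to bound the effect of changing one $X_v$. If $Y_\rho$ depends on $Y_v$, it does so through a composition of translations and maps $f_\theta$. This is a M\"obius map of $e^{2y}$ with positive coefficients, so it has the form $f_{\theta'}(y+z)+z'$. Its maximal slope is $\theta'$, whence $\theta'\le\mu_{\rho v}$. Its range has length $2\tanh^{-1}\theta'$, and on such an interval $\tanh$ varies by at most $2\theta'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We may take $P$ ferromagnetic. The loss is continuous in $P$, so we may also assume $\theta_e<1$. The cut defined by an edge of $Q_0$ is crossed by an edge of $P$. By Theorem~\ref{t:bbk}, each edge correlation of $Q_0$ therefore has magnitude at least $\alpha-C\eta\ge\alpha/2$. It is within $C\eta$ of a positive number, so it is positive.

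Cut a path of length $\ell$ in either model into at most $\ell+1$ pieces of length at most $1+\log(2/\alpha)$. The endpoints of a piece have correlation at least $\alpha/(2e)$, so their distances in the two models differ by $O(\eta/\alpha)$. The triangle inequality in the other model gives
\[
|d_P-d_{Q_0}|\lesssim(\eta/\alpha)\big(1+\min(d_P,d_{Q_0})\big).
\]
Let $h=\log(k/\Delta)$. Taking the constant in $\eta$ small makes $h\eta/\alpha$ an arbitrarily small multiple of $\Delta$. Given a query $(\rho,S)$, discard all $v$ with $d_{Q_0}(\rho,v)>h$. These vertices are at distance at least $h-1$ from $\rho$ in both $P$ and $Q$, so both posteriors move by $O(\Delta)$, by Claim~\ref{c:far}. On the remaining vertices $|d_P-d_Q|\le5\Delta$. Theorem~\ref{t:stab} bounds the mean squared error by $C\Delta^{1/2.1}L^3$. The Cauchy--Schwarz inequality and the choice of $\Delta$ finish the proof.
\end{proof}

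\section{A cutset bound: handling branching}\label{s:cut}

Fix a circuit. Suppose that each input $u$ of a sum gate is assigned a \emph{kernel}, meaning an even measure $\tilde g_u\ge0$. We \emph{pull back} a function from a gate to the gates below it as follows. If an edge gate carries $w$, its input carries $Tw$. If a sum gate with inputs $u,u'$ carries $w$, then $u$ carries $w*\tilde g_{u'}$.

Let $R_*$ be a large absolute constant, fixed below, and put $z(R)=\log(1+\min(R,R_*))$. Call $\tilde g_u$ \emph{admissible} if
\[
\ip{\tilde g_u}\cosh\le1\quad\text{and}\quad\ip{\tilde g_u}\sech\le e^{-z(R_u)} .
\]
Its mass is then at most $e^{-z(R_u)/2}\le1-s_u/2$. The kernel $e^{-y}q_u$ is admissible. For a choice of admissible kernels, let $\Gamma(v,u)$ be the supremum of the function carried by $u$ when the constant $1$ is pulled back from $v$.

\begin{lemma}[Cutset bound]\label{l:cut}
If $\mathcal A$ is an antichain of non-leaf gates $u\le v$, then $\sum_{u\in\mathcal A}\Gamma(v,u)s_u\lesssim s_v$.
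\end{lemma}
\begin{proof}
Composing the operators $T$ multiplies their parameters, so we may subdivide edge gates until $x=1-\theta^2\le1/100$. For $w\ge0$, let $F_v(w)$ be the sum, over $u\in\mathcal A$ with $u\le v$, of $s_u$ times the supremum of the pullback of $w$ from $v$ to $u$. This functional is monotone and sublinear. Put
\[
H(R)=50\min\big(R,\ 9z(R)e^{-z(R)/2}\big).
\]
The first term attains the minimum whenever $z(R)\le2$, and it can do so only if $R\le7$. The second term is nonincreasing once $z(R)\ge2$. Choose $R_*$ so large that $H(R)\le1/3$ for $R\ge R_*/2$. For a large constant $M$ we prove by induction that
\begin{align}
F_v(1)&\le MH(R_v),\label{e:B}\\
F_v(w_\tau)&\le\frac{MR_v}{1+\tau+R_v}\qquad\text{if }\tau+R_v\le R_*\text{ or }\tau\le R_v.\label{e:G}
\end{align}
If $\tau\le R_v$ and $\tau+R_v>R_*$, then \eqref{e:G} follows from \eqref{e:B}, because $w_\tau\le1$. So in proving \eqref{e:G} we may assume $\tau+R_v\le R_*$. If $v\in\mathcal A$, both bounds hold for large $M$. If no $u\in\mathcal A$ has $u\le v$, then $F_v=0$. Two cases remain.

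\emph{Sum gate.} Index the inputs by $1,2$, and let $z_j=z(R_j)$. By Lemma~\ref{l:gauss}(ii) and induction,
\[
F_v(w_\tau)\le F_1(w_{\tau+R_2})+F_2(w_{\tau+R_1})\le\frac{M(R_1+R_2)}{1+\tau+R_1+R_2}.
\]
This gives \eqref{e:G} by \eqref{e:comb}. Also
\[
F_v(1)\le e^{-z_2/2}F_1(1)+e^{-z_1/2}F_2(1)\le50M\min\big(R_1+R_2,\ 9(z_1+z_2)e^{-(z_1+z_2)/2}\big).
\]
By \eqref{e:comb}, $R_1+R_2\le R_v$ and $z_1+z_2\ge z(R_v)$. This gives \eqref{e:B}.

\emph{Edge gate with input $u$.} Here $R_v=\phi(R_u)$. The pair $(\phi(\tau),R_u)$ meets the condition in \eqref{e:G}. Indeed, if $R_u<\phi(\tau)$, then $\phi(\tau)+R_u\le\tau+R_v$, because $t-\phi(t)$ is increasing. Lemma~\ref{l:gauss}(i) now gives
\[
F_v(w_\tau)\le\frac{\theta^2}{1+x\tau}\cdot\frac{MR_u}{1+\phi(\tau)+R_u}=\frac{MR_v}{1+\tau+R_v}.
\]
For \eqref{e:B}, first suppose $H(R_v)\ne50R_v$. Then $F_v(1)\le F_u(1)\le MH(R_u)\le MH(R_v)$. Otherwise $R_v\le7$ and $R_u\le8$. Considering separately $\cosh y\ge17$ and $\cosh y<17$ shows that $r\le(1+16x)^{-1}+272x\,w_0$. Hence
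\[
F_v(1)=\theta^2F_u(r)\le M\theta^2R_u\Big(\frac{50}{1+16x}+272x\Big)\le\frac{50M\theta^2R_u}{1+8x}\le50MR_v.
\]
This completes the induction. The lemma follows because $H(R_v)\lesssim s_v$.
\end{proof}

For a sum gate $u$, let $\lambda_u$ be the $s$-value of its light input. For an edge gate $u$, follow the heavy path down from $u$ to the sixteenth edge gate after $u$, and call this stretch the \emph{window} of $u$. Let $\lambda_u=\min(1,\sum_y\lambda_y)$, summed over the sum gates $y$ in the window. If the path reaches a leaf first, let $\lambda_u=1$.

\begin{lemma}\label{l:sums}
For admissible kernels and any non-leaf gate $v$, the following hold, with sums over $u\le v$.
\begin{enumerate}
\item[(i)] $\sum_{\text{sum gates}}\Gamma(v,u)\lambda_u\lesssim Ls_v$.
\item[(ii)] If all $\theta\ge1/2$, then $\sum_{\text{edge gates}}\Gamma(v,u)\lambda_u\lesssim Ls_v$.
\item[(iii)] If numbers $\gamma_u\ge0$ add to at most $D$ along every downward path, then $\sum_{\text{edge gates}}\Gamma(v,u)\gamma_us_u\lesssim Ds_v$.
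\end{enumerate}
\end{lemma}
\begin{proof}
Let $u$ lie on the heavy path down from $x$. Let $\Gamma_0(x,u)$ be the product of $\theta^2$ over the edge gates and of $1-\lambda_y/2$ over the sum gates $y$ passed before reaching $u$. Then $\Gamma(v,u)\le\Gamma(v,x)\Gamma_0(x,u)$. Put
\[
B(x)=\sum_y\Gamma_0(x,y)\lambda_y+2\Gamma_0(x,\text{leaf}),
\]
summing over the sum gates of this path. We claim that $B(x)\le\min(2,4s_x)$. This holds at a leaf and is preserved by edge gates. At a sum gate with heavy input $h$, we have $B(x)=\lambda_x+(1-\lambda_x/2)B(h)\le2$, which suffices if $s_h\ge1/2$. Otherwise \eqref{e:comb} gives $s_x\ge s_h+(1-s_h)^2\lambda_x\ge s_h+\lambda_x/4$, and the claim follows.

The tops of the maximal heavy paths that are reached from $v$ through exactly $j$ light inputs form an antichain, and $j\le\log_2k$. So Lemma~\ref{l:cut} proves (i). For (ii), the terms of $B(x)$ in the window of $u$ add to at least $c\,\Gamma_0(x,u)\lambda_u$, by telescoping the factors $1-\lambda_y/2$. Each term lies in at most $17$ windows. For (iii), the edge gates at which the running sum of $\gamma$ from $v$ first exceeds $t$ form an antichain. Apply Lemma~\ref{l:cut} and integrate over $t\in[0,D]$.
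\end{proof}

\section{Calibration: handling inexact messages}\label{s:cal}

For a signed measure $\nu$, let $\|\nu\|$ be the supremum of $\ip\nu{e^{-y}h}$ over $1$-Lipschitz functions $h$ with $|h|\le1$. The \emph{miscalibration} $\mis(p)$ of a law $p$ is the same supremum for $\nu=p$, restricted to odd $h$.

Let $\bar p$ be the calibrated law with the same distribution of $|y|$ as $p$. Then $\ip{p-\bar p}{e^{-y}h}=\ip p{e^{-y}b}$, where $b$ is the odd part of $(1-\tanh)h$. Hence
\begin{equation}\label{e:bar}
\|p-\bar p\|\le3\mis(p).
\end{equation}
Let $\psi_*=(1-\tanh)^2$ be the squared loss. For calibrated $q$ we have $\ip q{\psi_*}=1-s(q)$.

\begin{proposition}[Propagation of errors]\label{p:prop}
Let $p_v$ be finitely supported laws on the gates of a circuit. Suppose that $p_v=\delta_\infty$ at leaves, $p_v=p_{v_1}*p_{v_2}$ at sum gates, and $\|p_v-Kp_u\|\le\eps_v$ at an edge gate $v$ with input $u$. Suppose that
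\[
\sum_{\text{edge gates }u\le v}\Gamma(v,u)\eps_u\le Ds_v
\]
for all $v$ and all admissible kernels, and that $DL^2\le c$. Then at every non-leaf gate,
\begin{equation}\label{e:prop}
\mis(p_v)\lesssim Ds_v,\qquad|\ip{p_v-q_v}{\psi_*}|\lesssim DLs_v,
\end{equation}
and consequently
\begin{equation}\label{e:apriori}
\ip{p_v}{e^{-y}}\le1-s_v/4,\qquad\ip{p_v}\tanh\le2s_v,\qquad\ip{p_v}{\tanh^2}\le2s_v .
\end{equation}
\end{proposition}

The proof follows two families of test functions down the circuit.

\subsection{Odd test functions}

Let $b$ be odd, and let $g_j^+$ be the even part of $e^{-y}p_j$. Direct computation gives
\begin{align}
\ip{Kp}{e^{-y}b}&=\ip p{e^{-y}\,\theta r\cdot(b\circ f)},\label{e:oddedge}\\
\ip{p_1*p_2}{e^{-y}b}&=\ip{p_1}{e^{-y}(b*g_2^+)}+\ip{p_2}{e^{-y}(b*g_1^+)}.\label{e:oddsum}
\end{align}
The kernels $g_j^+$ are nonnegative. However, \eqref{e:oddedge} shows only one factor of $\theta$, while $T$ has two. The following notion supplies the second. For odd $b$ and even $w>0$, write $b\prec w$ if
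\[
|b(x)-b(x')|\le\tanh\Big(\frac{|x-x'|}2\Big)\big(w(x)+w(x')\big)\qquad\text{for all }x,x'.
\]
This implies $|b(x)|\le|\tanh x|\,w(x)$, and that $b$ is $\|w\|_\infty$-Lipschitz. Conversely, an odd $1$-Lipschitz $b$ with $|b|\le1$ satisfies $b\prec2$.

\begin{lemma}\label{l:dom}
If $b\prec w$, then $b*g\prec w*g$ for every nonzero kernel $g$, and $\theta r\cdot(b\circ f)\prec Tw$.
\end{lemma}
\begin{proof}
The first statement holds because the defining inequality is translation invariant.

For the second, by symmetry fix points $x>x'$ with $x+x'\ge0$. For $0\le t\le\log(1/\theta)$ define $x_t$ by $\tanh x_t=e^t\theta\tanh x$. Thus $x_t$ runs from $f(x)$ to $x$, and $\dot x_t=\sinh x_t\cosh x_t$. Put
\[
B=e^{-t}\frac{\cosh x_0}{\cosh x_t}\,b(x_0),\qquad W=e^{-2t}\frac{\cosh x_0}{\cosh x_t}\,w(x_0),
\]
and define $x_t',B',W'$ from $x'$ in the same way. We drop the index $t$. Then
\[
\dot B=-B\cosh^2x,\qquad\dot W=-W(1+\cosh^2x),\qquad|B|\le|\tanh x|\,W,
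\]
and likewise with primes. Let $u=(x+x')/2\ge0$, $v=(x-x')/2>0$ and $\tau=\tanh v$, so that $\dot\tau=\tau\cosh2u$.

We must show that the ratio $(B-B')/(\tau(W+W'))$ stays at most $1$; the bound from below follows on replacing $b$ by $-b$. It suffices to show that its derivative is nonpositive whenever its value is at least $1$. Multiplying $w$ by that value, we may assume that the ratio equals $1$. Then $N:=\tau W-B=-B'-\tau W'$, and
\[
\frac d{dt}\big[B-B'-\tau(W+W')\big]=N\sinh2u\sinh2v-2\tau(W+W')\sinh^2u .
\]
This is nonpositive if $N\le0$. Suppose that $N>0$. We have $N\le(\tanh x+\tau)W$ and $N\le(|\tanh x'|-\tau)W'$. Since $x'\ge-v$, the second inequality forces $x'>v$, that is, $u>2v$. By convexity of $\coth$ on $(0,\infty)$,
\begin{align*}
\frac{W+W'}N&\ge\frac1{\tanh x+\tau}+\frac1{\tanh x'-\tau}\\
&=\cosh^2v\,\big(\coth(u+2v)+\coth(u-2v)\big)\ge2\cosh^2v\coth u .
\end{align*}
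Hence $2\tau(W+W')\sinh^2u\ge N\sinh2u\sinh2v$, as required.
\end{proof}

\subsection{Loss functions}

Let $\mathcal M$ be the set of bounded even functions $a(y)=\int\sech^3(y+z)\,\nu(dz)$ with $\nu\ge0$. They satisfy $|a^{(j)}|\le C_ja$. Put
\[
\psi_a(y)=\int_y^\infty e^{-t}a(t)\,dt .
\]
Then $\psi_{2\sech^3}=\psi_*$ and $\psi_1=e^{-y}$. The function $e^y\psi_a$ and its first six derivatives are $O(\|a\|_\infty)$. For calibrated $q$, differentiating the test functions shows that
\begin{equation}\label{e:loss}
\ip{Kp}{\psi_a}=\ip p{\psi_{r^2Ta}}+\text{const},\qquad\ip{p*q}{\psi_a}=\ip p{\psi_{a*(e^{-y}q)}},
\end{equation}
where the constant does not depend on $p$. Both operations on $a$ preserve $\mathcal M$. For the first, note that $r(y)\sech(f(y)+z)=(\cosh y\cosh z+\theta\sinh y\sinh z)^{-1}$ is a multiple of a translate of $\sech y$.

\subsection{Proof of Proposition~\ref{p:prop}}

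First, \eqref{e:prop} and \eqref{e:bar} give $|s(\bar p_v)-s_v|\lesssim DLs_v$, and then \eqref{e:apriori} follows from \eqref{e:bar}. We prove \eqref{e:prop} by induction, with constants $C_1$ and $C_2$. Assume it strictly below $v$, and let $\kappa=C(C_1+C_2)DL$. By choosing $c$ last, we may take $\kappa L$ as small as we wish.

\paragraph{Step 1: the kernels are nearly admissible.} For $x<v$ consider the kernels $g_x^+$, $e^{-y}\bar p_x$ and $e^{-y}q_x$. For each of these kernels $g$ there is an admissible $\tilde g$ such that
\begin{equation}\label{e:near}
w*g\le w*\tilde g+C\kappa s_x\|w\|_\infty\qquad\text{whenever }|w'|\le w .
\end{equation}
The third kernel is itself admissible. For the other two take $\tilde g=(1-(1+R_*)\kappa s_x)e^{-y}\bar p_x$, which is admissible because $s(\bar p_x)\ge(1-\kappa)s_x$, and use \eqref{e:bar}.

Pull back $1$ from $v$, using one of the three kernels at each $x$, and call the results $W_u$. The condition $|w'|\le w$ is preserved by convolution. It is also preserved by $T$, since
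\[
|r'/r|+f'=\frac{|\tanh y|+\theta}{1+\theta|\tanh y|}\le1 .
\]
So we may iterate \eqref{e:near}, obtaining
\[
\|W_u\|_\infty\le\Gamma(v,u)+C\kappa\sum_x s_{x'}\|W_{\pi(x)}\|_\infty\Gamma(x,u).
\]
Here $x$ ranges over the inputs of sum gates with $u\le x<v$, the sum gate is $\pi(x)$, and its other input is $x'$. Let $\Sigma=\sum s_{u_1}s_{u_2}\|W_u\|_\infty$, summed over sum gates $u\le v$. Lemma~\ref{l:sums}(i) gives $\Sigma\lesssim L(s_v+\kappa\Sigma)$. Since $\kappa L$ is small, this and the hypothesis on $\eps_u$ yield
\begin{equation}\label{e:budget}
\Sigma\lesssim Ls_v,\qquad\sum_{\text{edge gates}}\eps_u\|W_u\|_\infty\lesssim D(s_v+\kappa\Sigma)\lesssim Ds_v .
\end{equation}
The constants here do not depend on $C_1$ or $C_2$.

\paragraph{Step 2: miscalibration.} Let $b\prec2$, and move it down the circuit by \eqref{e:oddedge} and \eqref{e:oddsum}. By Lemma~\ref{l:dom}, the function reaching $u$ satisfies $b_u\prec2W_u$, for the kernels $g_x^+$. An edge gate $u$ contributes an error of at most $2\eps_u\|W_u\|_\infty$. Nothing is left at the leaves, because $K\delta_\infty$ is calibrated. By \eqref{e:budget}, $\mis(p_v)\le C_1Ds_v$ for an absolute constant $C_1$.

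\paragraph{Step 3: squared loss.} At a sum gate write
\[
p_1*p_2-q_1*q_2=(p_1-q_1)*\bar p_2+q_1*(p_2-q_2)+(p_1-q_1)*(p_2-\bar p_2).
\]
Move $\psi_*$ down by \eqref{e:loss}, through the edge gates and the first two terms. The function reaching $u$ is $\psi_{a_u}$, with $a_u\le2W_u$ for the corresponding kernels. Edge gates contribute $O(Ds_v)$ in total.

For the third term, note that a calibrated $q$ satisfies
\[
|\ip q{e^{-y}h}-h(0)|=\Big|\int\Big(\frac{h(y)+h(-y)}{2\cosh y}-h(0)\Big)dq\Big|\lesssim\|h\|_{C^2}\,s(q).
\]
With \eqref{e:bar}, this gives $|\ip{p_1-q_1}{e^{-y}h}|\lesssim\|h\|_{C^2}s_1$. Apply it to the translates of $h=e^y\psi_{a_u}$ and of $h'$, and then integrate against $e^{-y}(p_2-\bar p_2)$. The third term thus contributes $O(C_1Ds_1s_2\|a_u\|_\infty)$. By \eqref{e:budget} the total is $O(C_1DLs_v)$, which determines $C_2$. \qed

\section{Delayed noise: handling the wrong tree}\label{s:tree}

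We now prove Theorem~\ref{t:stab}. We may assume that $S\neq\emptyset$, that $\rho\notin S$, and that $\Delta$ is less than a small constant. Put $\theta=e^{-\Delta}$ and $J=\tanh^{-1}\theta$, so that $e^{2J}$ has order $1/\Delta$. For $u,v\in S$, let
\[
G_P(u,v)=\tfrac12\big(d_P(\rho,u)+d_P(\rho,v)-d_P(u,v)\big)
\]
be the depth at which their paths from $\rho$ separate, and define $G_Q$ likewise. Then $|G_P-G_Q|<8\Delta$.

Let $s_P=\E_P(\E_P[X_\rho|X_S])^2$, and define $s_Q$ likewise. The quantity to be bounded equals
\begin{equation}\label{e:regret}
\E_P\big(X_\rho-\E_Q[X_\rho|X_S]\big)^2-(1-s_P).
\end{equation}

\begin{claim}\label{c:bayes}
$s_P\le e^{16\Delta}s_Q$.
\end{claim}
\begin{proof}
Form $P'$ by adding an edge of length $8\Delta$ above $\rho$. Form $Q'$ by moving each observation to the end of a new pendant edge, so that it has the same depth as in $P'$. Then $G_{P'}\ge G_{Q'}$. So the observations below any point of $P'$ are a union of the sets of observations below certain points of $Q'$ at the same depth.

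We claim that the channel from this point of $P'$ to its observations is a degradation of the product of the channels from those points of $Q'$. Sweep from the greatest depth to the root. At a depth where either tree has a branch point or an observation, both sides take products. Between such depths, Lemma~\ref{l:stringy} applies. At the root we obtain $e^{-16\Delta}s_P=s_{P'}\le s_{Q'}\le s_Q$.
\end{proof}

\subsection{The delayed laws}

Subdivide $Q$ into edges of length $\Delta$ and form its circuit. From now on $S$ denotes its set of leaves. For a vertex $b$, let $t_b$ be its number of edges from $\rho$, let $Y_b$ be its message, and let $Z_b=f(Y_b)\in[-J,J]$. Let $s_b$ be the $s$-value of $Y_b$ under $Q$, and let $\sigma_b=\sum_cs_c$ over the children of $b$. Call $b$ \emph{wide} if $\sigma_b>J^3$.

Generate $P$, given $X_\rho=1$, by placing sign flips on its metric tree as a Poisson process of rate $1/2$. For an integer $t\ge-8$, let $P_t$ be the law of $X_S$ when only the flips deeper than $(t+8)\Delta$ are kept. Thus $P_{-8}$ is the true conditional law.

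Partition $S$ into \emph{$t$-blocks}, putting $u\ne v$ together when $G_P(u,v)\ge(t+8)\Delta$. A \emph{$t$-pattern} is a vector $\xi\in\{\pm1\}^S$ that is constant on each $t$-block. We record four facts.
\begin{enumerate}
\item[(a)] The $t$-blocks are independent under $P_t$. No $t_b$-block meets the subtrees of two children of $b$. If $t_b=t+16$, all leaves below $b$ lie in one $t$-block.
\item[(b)] A leaf $b$ has spin $+1$ under $P_{t_b}$.
\item[(c)] For $t'<t$, the law $P_{t'}$ is that of the coordinatewise product $\xi X$. Here $X\sim P_t$, and $\xi$ is an independent $t$-pattern with $\Pr(\xi_v=-1)\le(t-t')\Delta/2$.
\item[(d)] For a fixed $t$-pattern $\xi$, one can couple $X\sim P_t$ with a copy $X^\xi$ of $\xi X$ so that $X^\xi\le X$, independently across blocks.
\end{enumerate}
Facts (a)--(c) follow from the definitions and the bound on $|G_P-G_Q|$. For (d), replace the flips by uniform resamplings at rate $1$. In each block, use the same resamplings for the two initial signs.

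Define $p$ at the edge gate above $b$ to be the law of $Z_b$ under $P_{t_b-1}$. At the sum gates of $b$, or at $b$ itself if it is a leaf, use the law under $P_{t_b}$. By (a) and (b), these laws satisfy the leaf and sum conditions of Proposition~\ref{p:prop} exactly.

\subsection{Bounding the error at an edge}

Let $A=(CJ^3)^{17}$ and $\zeta=2000A\Delta$. We may assume that $A^2\sqrt\Delta\,L^3$ is less than a small constant, since otherwise the theorem is trivial. We prove three statements by induction from the leaves, the last two for $b\ne\rho$.
\begin{enumerate}
\item[(I)] If $b$ is wide and $\max(-8,t_b-16)\le t\le t_b$, then $P_t(Y_b\le\sigma_b/20)\le\zeta$.
\item[(II)] The edge gate $u$ above $b$ has error $\eps_u\lesssim A^2\sqrt\Delta\,\lambda_u$.
\item[(III)] Under $P_{t_b-1}$, we have $\E e^{-Z_b}\le e^{-s_b/5}$ and $\E Z_b\le4Js_b$.
\end{enumerate}
For a $t$-pattern $\xi$, use the coupling (d) to define
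\[
\mathrm{drop}_b(\xi)=\E[Z_b(X)-Z_b(X^\xi)],\qquad X\sim P_t .
\]
The integrand is nonnegative, because messages are monotone.

\begin{claim}\label{c:drop}
Let $t\le t_b\le t+16$. Suppose that (I) holds at $b$ and its descendants, and that (III) holds at those of them at depth $t+16$. Then there is a convex combination $\ell_b(\xi)$ of the indicators $1\{\xi_v=-1\}$ such that
\[
\mathrm{drop}_b(\xi)\le As_b(\zeta+\ell_b(\xi))\qquad\text{for every $t$-pattern }\xi.
\]
\end{claim}
\begin{proof}
We use induction on $j=t+17-t_b$, with $A_j=(CJ^3)^j$ in place of $A$. If $b$ is a leaf or $j=1$, then $\xi$ is constant below $b$. The drop is $0$ or $2\E_{P_t}Z_b$, according to its sign. For a leaf, $\E_{P_t}Z_b\le J=Js_b$. Otherwise (c), (d) and (III) give $\E_{P_t}Z_b\le\E_{P_{t_b-1}}Z_b\le4Js_b$.

In the remaining cases let $\ell_b=\sum_cs_c\ell_c/\sigma_b$. By induction,
\begin{equation}\label{e:dropY}
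\E[Y_b(X)-Y_b(X^\xi)]\le A_{j-1}\sigma_b(\zeta+\ell_b(\xi)).
\end{equation}
If $b$ is not wide, then $\sigma_b\lesssim J^3s_b$ by \eqref{e:comb}, and we are done because $f$ is $1$-Lipschitz. If $b$ is wide, then $s_b\ge1/2$. By (I) and Markov's inequality, $Y_b(X^\xi)\ge\sigma_b/40$ outside an event of probability at most $\zeta+40A_{j-1}(\zeta+\ell_b(\xi))$. In that case $J-Z_b(X^\xi)\lesssim e^{-\sigma_b/20}/\Delta$, which is less than $\zeta$. On the exceptional event the integrand is at most $2J$.
\end{proof}

\paragraph{Proof of (I).} By (III) for the children and fact (a), $P_{t_b}(Y_b\le\sigma_b/10)\le e^{-\sigma_b/10}\le\Delta$. Represent $P_t$ as in (c), using a $t_b$-pattern with $\Pr(\xi_v=-1)\le8\Delta$. Claim~\ref{c:drop} for the children gives \eqref{e:dropY}.

With probability at least $1-1600A\Delta$ we have $A\ell_b(\xi)\le1/200$. Also $A\zeta\le1/200$. Given such a $\xi$, the difference $Y_b(X)-Y_b(X^\xi)$ has mean at most $\sigma_b/100$. By (a) and (d), it is a sum of independent variables in $[0,2J]$. By the Chernoff bound, it exceeds $\sigma_b/20$ with probability at most $e^{-c\sigma_b/J}\le\Delta$. The three failure probabilities add to at most $\zeta$.

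\paragraph{Proof of (II).} Let $t=t_b$, and represent $P_{t-1}$ as the law of $\xi X$, as in (c). We must compare $Z_b(\xi X)$ with $\xi_*Z_b(X)$, where $\xi_*$ is a sign of mean $\theta$ independent of $X$. Both lie in $[-J,J]$. So $\eps_u$ is at most $2e^J$ times their Wasserstein distance, and it suffices to bound that distance by $O(A\zeta\lambda_u)$.

If the window of $u$ reaches a leaf, then $\lambda_u=1$. By Claim~\ref{c:drop}, both laws are within $O(A\zeta)$ of the law of $Z_b(X)$.

Otherwise let $b=b_0,\dots,b_{16}$ be the heavy path. By (a), $\xi$ is constant below $b_{16}$. Those leaves are deeper than $(t+8)\Delta$ in $P$, so this common value has mean exactly $\theta$, and we take it as $\xi_*$. Put $\xi'=\xi_*\xi$. Since $Z_b(\xi X)=\xi_*Z_b(\xi'X)$, the Wasserstein distance is at most $\E\,\mathrm{drop}_b(\xi')$. Each coordinate of $\xi'$ is $-1$ with probability at most $\Delta$, so this is $O(A\zeta)$ by Claim~\ref{c:drop}. Moreover, $\mathrm{drop}_{b_{16}}(\xi')=0$ and $f$ is $1$-Lipschitz. Summing over the light children $l$ of $b_0,\dots,b_{15}$,
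\[
\E\,\mathrm{drop}_b(\xi')\le\sum_l\E\,\mathrm{drop}_l(\xi')\lesssim A\zeta\sum_ls_l .
\]
The two bounds together give $O(A\zeta\lambda_u)$.

\paragraph{Proof of (III).} By (II) and Lemma~\ref{l:sums}(ii), Proposition~\ref{p:prop} applies to the circuit with output $Z_b$, with $D=CA^2\sqrt\Delta\,L$. Now use \eqref{e:apriori} and the inequality $y\le\tanh y+J\tanh^2y$, valid for $y\le J$.

\subsection{Conclusion}

The same proposition, applied to the whole circuit, gives $\E_{P_0}\psi_*(Y_\rho)\le1-s_Q+CDL$. The loss $\psi_*(Y_\rho)=(1-\theta^{-1}\tanh Z_\rho)^2$ is an $O(1)$-Lipschitz function of $Z_\rho$. So by (c) and Claim~\ref{c:drop}, replacing $P_0$ by $P_{-8}$ changes its mean by $O(A\zeta)$. By symmetry, its mean under $P_{-8}$ is the first term of \eqref{e:regret}. With Claim~\ref{c:bayes}, we find that \eqref{e:regret} is $O(A^2\sqrt\Delta\,L^2)$. This proves Theorem~\ref{t:stab}. \qed

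\section{The sharp rate: handling bounded edges}\label{s:sharp}

We prove Theorem~\ref{t:sharp}(i). In this section constants may depend on $\alpha$ and $\beta$. We take $P$ ferromagnetic.

\paragraph{Statistical error.} Let $\hat\theta_e$ be the empirical correlation of a true edge, and put $\gamma_e=|\hat\theta_e-\theta_e|$. These variables are independent, and $\E e^{\sqrt m\gamma_e}\le2\sqrt e$. So with probability at least $1-1/n$ the following all hold:
\begin{itemize}
\item Chow-Liu returns the true tree \cite[Theorem 3.2]{BK};
\item every $\gamma_e$ is at most $\min(\alpha,\beta)/2$;
\item every path of $\ell$ edges has $\sum\gamma_e\lesssim(\ell+\log n)/\sqrt m$.
\end{itemize}
Fix a query. Since $f'\le1-\beta/2$, replacing $\hat\theta_e$ by $\theta_e$ on all edges deeper than $C\log n$ changes the prediction by $O(\max_e\gamma_e)$. After this replacement, the $\gamma_e$ add to at most $D=C(\log n)/\sqrt m$ along every downward path. The assumption on $m$ makes $DL^2$ small.

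Let $Y_v\sim q_v$ be the true messages. Let $\hat Y_v\sim p_v$ be the messages computed from the same evidence using $\hat\theta$. It suffices to prove $\E(\tanh Y_\rho-\tanh\hat Y_\rho)^2\lesssim D^2$.

\paragraph{First-order bound.} We apply Proposition~\ref{p:prop} inductively to the circuit of $\hat\theta$, whose $s$-values we call $\hat s_v$. At an edge gate with input $u$, the measure $p_v-K_{\hat\theta}p_u$ is $\pm\gamma_v/2$ times the difference between the laws of $Z=f_{\hat\theta}(\hat Y_u)$ and $-Z$. The variable $Z$ is bounded and stochastically dominates $-Z$. So $\eps_v\lesssim\gamma_v\E Z\lesssim\gamma_v\hat s_v$, by \eqref{e:apriori} at $u$, or trivially if $u$ is a leaf. Lemma~\ref{l:sums}(iii) verifies the hypothesis of the proposition.

No predictor has squared loss below $1-s_v$, so \eqref{e:prop} forces $\hat s_v\le2s_v$. Therefore
\begin{equation}\label{e:first}
\mis(p_v)\lesssim Ds_v,\qquad\ip{p_v}{\tanh^2}\lesssim s_v .
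\end{equation}

\paragraph{Second-order bound.} From now on we use the true circuit. Let $U=\hat Y-Y$ at a given gate. For any odd function $F$ of the evidence, $\E[e^{-Y}F]=0$. Hence
\[
e_v:=\ip{p_v-q_v}{e^{-y}}=\E[e^{-Y}(\cosh U-1)]=\E\frac{\cosh U-1}{\cosh Y}\ge\tfrac12\E(\tanh Y-\tanh\hat Y)^2 .
\]
The inequality holds because the fraction is the Bregman divergence of $-\sqrt{1-x^2}$ between $\tanh Y$ and $\tanh\hat Y$. We prove $e_v\le C_3D^2s_v$ at edge gates by induction.

Suppose this holds for the terms $j$ of a sum. Since $\ip p{e^{-y}}$ is multiplicative, the sum satisfies
\[
e\le\sum_je_j\prod_{l\ne j}(1-s_l/4)\lesssim C_3D^2s .
\]
This covers the root. It also lets us assume $e_u\le Ds_u$ at all non-leaf gates below the current edge gate $v$.

Taylor's theorem gives
\[
\ip{p_u-q_u}{e^{-y}h}=\E[e^{-Y}U\,(h'-h)(Y)]+O(\|h\|_{C^2}e_u).
\]
Only the odd part $b$ of $h'-h$ contributes to the main term. Applying the same formula to $b$ shows that the main term equals $-\ip{p_u}{e^{-y}b}+O(\|h\|_{C^3}e_u)$. By \eqref{e:first},
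\begin{equation}\label{e:smooth}
|\ip{p_u-q_u}{e^{-y}h}|\lesssim\|h\|_{C^3}Ds_u .
\end{equation}

Now move $\psi_1=e^{-y}$ down from $v$ by \eqref{e:loss}, using the true kernels. We obtain functions $a_u$ with $\|a_u\|_\infty\le\Gamma(v,u)$. A sum gate $u$ leaves the remainder $\ip{(p_1-q_1)*(p_2-q_2)}{\psi_{a_u}}$. Two applications of \eqref{e:smooth} bound it by $O(D^2s_1s_2\|a_u\|_\infty)$.

An edge gate $u$ with input message $\hat Y$ and $M=\tanh\hat Y$ leaves the remainder
\[
-\int_\theta^{\hat\theta}\E\Big[\big(\theta M(1-M)+(\theta-t)M^2\big)\,(a_u\cosh^3)(f_t(\hat Y))\Big]dt .
\]
Since $M(1-M)=e^{-\hat Y}M\sech\hat Y$, the first part is an odd test of the kind that defines $\mis$. So \eqref{e:first} bounds this remainder by $O(\gamma_uDs_u\|a_u\|_\infty)$. By Lemma~\ref{l:sums}(iii), the edge remainders add to $O(D^2s_v)$. The next claim bounds the sum remainders. None of these constants depends on $C_3$, so the induction closes.

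\begin{claim}
$\sum_{\text{sum gates }u\le v}s_{u_1}s_{u_2}\|a_u\|_\infty\lesssim s_v$.
\end{claim}
\begin{proof}
We use an infinitesimal form of the stringy tree lemma. Put
\[
N_u=\tfrac12\E[\psi_{a_u}(-Y_u)-\psi_{a_u}(Y_u)]=\E\int_0^{Y_u}a_u(t)\cosh t\,dt\ge0 .
\]
A change of variables shows that $N$ is the same at an edge gate and at its input. At a sum gate, calibration gives the \emph{surplus}
\[
N_u-N_{u_1}-N_{u_2}=\E\Big[\tanh|Y_1|\tanh|Y_2|\int_{||Y_1|-|Y_2||}^{|Y_1|+|Y_2|}a_u(t)\sinh t\,dt\Big]\ge0 .
\]
The surpluses therefore add to at most $N_v=\E\sinh Y_v\lesssim s_v$. It remains to show, at each tree vertex $b$, that its terms in the claim are bounded by a constant times its total surplus.

The function reaching $b$ has just crossed an edge. Since $f$ is bounded and $r$ is comparable to $\sech$, this function is within constant factors of $a_0\sech^3$ for some number $a_0$. Let the outputs of the edge gates below $b$ have $s$-values $s_j$, with sum $\sigma$.

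Suppose that $\sigma$ exceeds a large constant. The terms at $b$ add to at most $Ca_0\sum_js_j\prod_{l>j}(1-s_l/2)\lesssim a_0$. Also $N_b\gtrsim a_0$, while the values of $N$ at those edge gates add to $O(a_0\sigma e^{-\sigma/2})$. So the total surplus at $b$ is at least $ca_0$.

Otherwise $\sigma\lesssim1$. By \eqref{e:comb} and $s_j\le1-\beta$, every partial sum has $1-s\gtrsim1$, and so $\E\sech^4Y\gtrsim1$. It follows that $a_u\gtrsim a_0\sech^3$ at each sum gate $u$ of $b$. There the light input $Y_2$ is bounded. The heavy input is a sum of bounded independent calibrated terms, so $\E Y_1^2\lesssim s_{u_1}$. Hence $\E[\tanh^2Y_1;\,|Y_1|\le C]\ge s_{u_1}/2$, and the surplus at $u$ is at least $c\,a_0s_{u_1}s_{u_2}$.
\end{proof}

This proves Theorem~\ref{t:sharp}(i). \qed

\section{Discussion}

For zero-field trees without very weak edges, all posteriors can be learned from polylogarithmically many samples. Dropping either assumption makes the problem polynomially hard. The main remaining gap concerns strong edges, where our upper bound is $O(\eps^{-9}\log^{16}n)$ and our lower bound is $\Omega(\eps^{-2}\log^2n)$, for constant $\alpha$. We also do not know whether the rounding step is needed. With an external field, it would be interesting to determine which models admit polylogarithmic sample complexity for a single query.

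\appendix
\section{Lower bounds for all queries}

Call two models \emph{$\eps$-separated} if some query satisfies
\[
\sum_{x_S}\min\big(P(x_S),P'(x_S)\big)\,\big|P(X_i=1|x_S)-P'(X_i=1|x_S)\big|\ge\eps .
\]
No table of predictions has loss below $\eps/2$ for both. Suppose that a large family $\mathcal F$ is pairwise $\eps$-separated, and that each member has KL divergence at most $I$ from a reference model. By Fano's inequality, if $mI\le c\log|\mathcal F|$, then every learner has expected loss at least $\eps/4$ on some member.

Both constructions use a center with disjoint paths of $\ell$ edges attached, which we call legs. In the reference model all edges have correlation $1/2$. Put $\mu=2^{-\ell}$ and $N=\mu^{-2}$. We take $\ell$ as large as $n$ permits, so $\ell$ has order $\log n$, and we attach spare vertices by edges of correlation $1/2$. Queries ask for the center given some ends of legs.

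\begin{proof}[Proof of Theorem~\ref{t:sharp}(ii)]
Use $N$ groups of $N$ legs, and let $\eps=c\ell/\sqrt m\le1$. In each group choose one special leg, whose edges have correlation $(1+\eps/\ell)/2$. Then $I\lesssim N\eps^2/\ell$. By the Gilbert--Varshamov bound, there are $e^{cN\ell}$ choices of which any two differ in at least $N/2$ groups.

For two such choices, observe the legs that are special only in the first. The root messages are $\tanh^{-1}(\mu')\sum x_j$ and $\tanh^{-1}(\mu)\sum x_j$, where $(1+\eps)\mu\le\mu'\le e\mu$. Consider the event $\sqrt N/4\le\sum x_j\le\sqrt N$. It has probability at least $c$ under the uniform law. On it, both models have density at least $c$ with respect to that law, and the posteriors differ by at least $c\eps$. So the family is $c\eps$-separated.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(ii)]
Use $N$ legs, so that $N\gtrsim n/\log n$. Let the end of leg $j$ have conditional mean $x/2+b_j\mu$ when its parent has spin $x$, where $b_j=\pm1$. Then $I\lesssim N\mu^2=1$. Take $e^{cN}$ sign vectors at pairwise distance at least $N/4$.

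For any two of them, there is a set $S$ of at least $N/8$ legs on which one is $+1$ and the other is $-1$. The root messages are $\mu\sum_Sx_j\mp\mu^2|S|+O(\mu)$. Arguing as above on the event $|\sum_Sx_j|\le2\sqrt N$, the family is $c$-separated.
\end{proof}

\section{Lower bounds for one query}

We draw the model from a prior and compare two observers of a fresh evidence vector. The \emph{informed} observer knows the parameters and has posterior mean $M$. The \emph{coarse} observer knows only the training data and has posterior mean $\hat M$, which is a conditional expectation of $M$. The mean squared distance from $M$ to any learner's prediction is at least $\E M^2-\E\hat M^2$. All quantities are bounded, so it suffices to bound this gap below by a constant.

\begin{proof}[Proof of Theorem~\ref{t:lower}(i)]
Predict the center of a star from $\lceil\alpha^{-2}\rceil$ leaves, whose edge correlations are independent and uniform on $\{\pm\alpha\}$. By \eqref{e:comb}, $\E M^2\ge1/2$. Each sign is seen through $m$ independent binary symmetric channels of correlation $\alpha$. So $\E(\E[\theta_j|\text{data}])^2\le m\alpha^4$, again by \eqref{e:comb}. Given the data, the fresh sample follows the star model with correlations $\E[\theta_j|\text{data}]$. Hence $\E\hat M^2\le2m\alpha^2\le1/4$.
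\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}(iii)]
\emph{Construction.} Label the two spin values so that each spin $\sigma$ equals $3$ with probability $1/10$ and $-1/3$ otherwise. Then $\E\sigma=0$, $\E\sigma^2=1$ and $\sigma^2=1+\frac83\sigma$. Along an edge of correlation $\theta$, the child copies its parent with probability $\theta$ and is otherwise resampled.

Fix a small constant $\Lambda$ and let $d=\lceil\Lambda^{-3}\rceil$. Take a $d$-ary tree of depth $h$, and attach one pendant vertex to each of its leaves. The pendant edges have independent correlations $\theta_e$, uniform on $\{1/2\pm\delta\}$, where $\delta=c/\sqrt m$. The other correlations are known and are chosen below. The query asks for the root given all pendant vertices. We take $h$ as large as $n$ permits, and attach the spare vertices as an unobserved path.

Give both observers a record $\mathcal D_e$ of $m$ independent draws from each row of the transition matrix of each pendant edge. The records suffice to simulate the training set. With this change, the observations in different subtrees are independent given the spin above them.

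At a given height, let $s=\E M^2$ for the spin at that height given the observations below it, and write $\E\hat M^2=(1-g)s$. At the leaves of the $d$-ary tree, $s=1/4+\delta^2$ and $gs=\E\operatorname{Var}(\theta_e|\mathcal D_e)$. The two possible laws of $\mathcal D_e$ have KL divergence $O(m\delta^2)$, so $g\gtrsim1/m$ there.

Going up, choose the correlation of each level so that $d\theta^2s=\Lambda$. We will see that $s\ge\Lambda/2$ throughout, so $\sqrt{\Lambda/d}\le\theta\lesssim\Lambda^{3/2}$. We claim that the next level has
\begin{equation}\label{e:grow}
g'\ge\min\big(1/5,\ (1+\Lambda)g\big).
\end{equation}
If $m\le n^c$, then $(1+\Lambda)^h\ge Cm$. The gap at the root is then at least $\Lambda/10$, which proves the theorem.

\emph{Analysis.} A child with posterior mean $M_j$ contributes the likelihood $1+x_j\sigma$, where $x_j=\theta M_j$. Let $M$ be the posterior mean of the parent given some other children, each informed or coarse, and let $V=1+\frac83M-M^2$. The pair $(M,x_j)$ has density $1+x_jM$ with respect to the product of its marginals. After including child $j$, the second moment of the posterior mean is therefore $\E\varphi(x_j)$, where
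\[
\varphi(x)=\E\frac{(M+x(1+\frac83M))^2}{1+xM},\qquad\varphi''(x)=2\,\E\frac{V^2}{(1+xM)^3}.
\]
So replacing a conditional expectation $\hat x_j$ by $x_j$ increases the second moment by
\begin{equation}\label{e:inc}
(1+O(\theta))\,\E V^2\,(\E x_j^2-\E\hat x_j^2).
\end{equation}

Let $\lambda\le\Lambda$ be the sum of $\E x_l^2$ over the children used in $M$. Adding them one at a time in \eqref{e:inc} gives $\E M^2=O(\Lambda)$. Since $\E M=0$, it follows that $\E V^2=1+O(\Lambda)$, and then that $\E M^2=\lambda+O(\Lambda^2)$.

Next, $|M|\lesssim|\sum_l\log\frac{1+3x_l}{1-x_l/3}|$. Given $\sigma$, the terms of this sum are independent and $O(\theta)$, and their means and variances are $O(\E x_l^2)$. So $\E M^4=O(\Lambda^2)$. Expanding $V^2$ now gives
\[
\E V^2=1+\tfrac{46}9\lambda+O(\Lambda^{3/2}).
\]
Adding all $d$ informed children in turn yields
\[
s'=\Lambda\big(1+\tfrac{23}9\Lambda+O(\Lambda^{3/2})\big).
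\]
Upgrading the children in turn from coarse to informed, with $\lambda\ge(1-g)(1-1/d)\Lambda$ at each step, yields
\[
g's'\ge g\Lambda\big(1+\tfrac{46}9(1-g)\Lambda-O(\Lambda^{3/2})\big).
\]
Hence $g'\ge g\big(1+\frac{23}9(1-2g)\Lambda-O(\Lambda^{3/2})\big)$. For small $\Lambda$, this is at least $(1+\Lambda)g$ when $g\le1/4$, and at least $1/5$ otherwise. This proves \eqref{e:grow}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{ACGP} E. Abbe, E. Cornacchia, Y. Gu, Y. Polyanskiy. Stochastic block model entropy and broadcasting on trees with survey. COLT 2021.
\bibitem{BGPV} A. Bhattacharyya, S. Gayen, E. Price, N. V. Vinodchandran. Near-optimal learning of tree-structured distributions by Chow-Liu. STOC 2021.
\bibitem{BBK} E. Boix-Adser\`a, G. Bresler, F. Koehler. Chow-Liu++: Optimal prediction-centric learning of tree Ising models. FOCS 2021. arXiv:2106.03969.
\bibitem{BK} G. Bresler, M. Karzand. Learning a tree-structured Ising model in order to make predictions. \emph{Ann. Statist.}, 2020. arXiv:1604.06749.
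\bibitem{CLM} F. Caltagirone, M. Lelarge, L. Miolane. Recovering asymmetric communities in the stochastic block model. \emph{IEEE Trans. Netw. Sci. Eng.}, 2018.
\bibitem{CDDK} D. Choo, Y. Dagan, C. Daskalakis, A. V. Kandiros. Learning and testing latent-tree Ising models efficiently. arXiv:2211.13291.
\bibitem{CL} C. K. Chow, C. N. Liu. Approximating discrete probability distributions with dependence trees. \emph{IEEE Trans. Inform. Theory}, 1968.
\bibitem{CLRS} D. Clancy Jr., H. Lyu, S. Roch, A. Sly. Likelihood-based root state reconstruction on a tree: sensitivity to parameters and applications. arXiv:2501.13208.
\bibitem{DP} C. Daskalakis, Q. Pan. Sample-optimal and efficient learning of tree Ising models. STOC 2021.
\bibitem{EKPS} W. Evans, C. Kenyon, Y. Peres, L. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 2000.
\bibitem{HL} S. B. Hopkins, A. Li. Adversarially-robust inference on trees via belief propagation. arXiv:2404.00768.
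\bibitem{JMM} M. O. Jackson, S. Malladi, D. McAdams. The fragility of social learning with noisy messages. arXiv:2608.18283.
\bibitem{MNS} E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. \emph{Ann. Appl. Probab.}, 2016.
\bibitem{YP} Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242.
\end{thebibliography}
\end{document}
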